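# A short proof of Zheng's improved Bennett's inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zheng obtained two improvements of Bennett's inequality for sums of independent, centered, bounded random variables. Both contain a parameter defined through the Lambert *W* function, and the sharper one was derived from an inequality of Cartwright and Field. We prove both bounds at once, using only the exponential series, Markov's inequality and the sign of one derivative. The bounds hold for every real value of the parameter, so the proof needs no optimization and no property of *W*. We also show that the sharper bound implies the equal-weight Cartwright–Field inequality from which it was derived.

**KEYWORDS** Bennett's inequality; Cartwright–Field inequality; geometric mean; tail probability.

**MATHEMATICS SUBJECT CLASSIFICATION** 60E15; 26D15

## 1. Introduction

Bennett's inequality (Bennett 1962) controls the upper tail of a sum through a common bound on the summands and their average variance. Unless stated otherwise, $X_1,\dots,X_n$ are independent, with $\mathrm E(X_i)=0$, $\mathrm E(X_i^2)=\sigma_i^2$ and $|X_i|\le M$ almost surely, where $M>0$. We write

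$$S=\sum_{i=1}^nX_i,\qquad \sigma^2=\frac1n\sum_{i=1}^n\sigma_i^2,\qquad \sigma_M^2=\max_i\sigma_i^2,\qquad V=\frac1n\sum_{i=1}^n(\sigma_i^2-\sigma^2)^2 .$$

For $\sigma>0$ and $t\ge0$, with $h(x)=(1+x)\log(1+x)-x$, Bennett's inequality reads

$$P(S\ge t)\le\exp\left(-\frac{n\sigma^2}{M^2}\,h\left(\frac{tM}{n\sigma^2}\right)\right)\triangleq B_O(t). \tag{1}$$

Zheng (2018, Theorems 3 and 5) sharpened it twice. We collect his two results in one statement.

**Theorem 1 (Zheng).** *Suppose that $\sigma>0$ and $0<t<nM$. Put*

$$B=\frac{nM}{t}-1,\qquad A=B+\frac{M^2}{\sigma^2},\qquad \Lambda=A-W(Be^A),$$

*where $W$ is the principal branch of the Lambert function, and put $M_\Lambda=1+\sigma_M^2(e^\Lambda-1-\Lambda)/M^2$. Then*

$$P(S\ge t)\le e^{-\Lambda t/M}\left[1+\frac{\sigma^2}{M^2}(e^\Lambda-1-\Lambda)\right]^n\triangleq B_I(t) \tag{2}$$

*and*

$$P(S\ge t)\le e^{-\Lambda t/M}\left[1+\frac{\sigma^2}{M^2}(e^\Lambda-1-\Lambda)-\frac{(e^\Lambda-1-\Lambda)^2V}{2M^4M_\Lambda}\right]^n\triangleq B_F(t). \tag{3}$$

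Zheng assumes the strict bound $|X_i|<M$. His statement also admits $t=0$ and $\sigma=0$, where the formula for $\Lambda$ is undefined. Theorem 3 below covers these cases, whatever real value is assigned to $\Lambda$.

There are several closely related results. Jebara (2018) obtained Equation (2) for equal variances, assuming only an upper bound on the summands. Theorem 3 of Hoeffding (1963) is at least as strong as Equation (2), but it does not involve $V$. The only proof of Equation (3) that we know is Zheng's, which quotes the refined arithmetic-geometric mean inequality of Cartwright and Field (1978). That inequality was later sharpened by Alzer (1997) and by Mercer (2003).

This paper gives a self-contained proof of Theorem 1, which is all in Section 2. It rests on two observations. First, the bounds are trivially true when the parameter is negative or zero, so nothing at all needs to be known about $\Lambda$. Second, the required inequality between the means follows from one derivative that factors. The probabilistic step is Bennett's. The idea of centering the logarithm at the geometric mean is also not ours: it appears in Alzer (1996) and Mercer (2003). Section 3 contains two supplements that the proof does not use, and Section 4 compares the proof with earlier ones.

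## 2. Proof of the improved Bennett's inequalities

We begin with the lower bound of Cartwright and Field for equal weights.

**Lemma 2.** *If $a_1,\dots,a_n\in(0,b]$ have arithmetic mean $\bar a$ and geometric mean $G$, then*

$$G\le\bar a-\frac1{2bn}\sum_{i=1}^n(a_i-\bar a)^2 .$$

*Proof.* Let

$$f(x)=x-G\log\frac xG-\frac{(x-G)^2}{2b},\qquad\text{so that}\qquad f'(x)=(x-G)\left(\frac1x-\frac1b\right).$$

The last factor is nonnegative on $(0,b]$, and $G$ lies in this interval. Hence $f(a_i)\ge f(G)=G$ for each $i$. Averaging over $i$ cancels the logarithms and leaves

$$G\le\bar a-\frac1{2bn}\sum_{i=1}^n(a_i-G)^2 .$$

Finally, $\sum_i(a_i-G)^2=\sum_i(a_i-\bar a)^2+n(\bar a-G)^2\ge\sum_i(a_i-\bar a)^2$. □

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le M$ almost surely. Let $\theta$ be any real number, and put $c=(e^\theta-1-\theta)/M^2$. Then, for all $t\ge0$,*

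$$P(S\ge t)\le e^{-\theta t/M}\left[1+c\sigma^2-\frac{c^2V}{2(1+c\sigma_M^2)}\right]^n\le e^{-\theta t/M}(1+c\sigma^2)^n. \tag{4}$$

*Proof.* Since $c\ge0$, the numbers $a_i=1+c\sigma_i^2$ are at least $1$, and so is their geometric mean $G$. We claim that

$$P(S\ge t)\le e^{-\theta t/M}G^n. \tag{5}$$

If $\theta\le0$, the right side is at least $1$. If $\theta>0$, then

$$\mathrm E\left(e^{\theta X_i/M}\right)=1+\sum_{k\ge2}\frac{\theta^k\,\mathrm E(X_i^k)}{k!\,M^k}\le1+\frac{\sigma_i^2}{M^2}\sum_{k\ge2}\frac{\theta^k}{k!}=a_i, \tag{6}$$

and Equation (5) follows from Markov's inequality for $e^{\theta S/M}$ and independence.

The $a_i$ have mean $1+c\sigma^2$, mean square deviation $c^2V$ and maximum $1+c\sigma_M^2$. Lemma 2 therefore gives

$$1\le G\le1+c\sigma^2-\frac{c^2V}{2(1+c\sigma_M^2)}\le1+c\sigma^2 .$$

Inserting this in Equation (5) proves the theorem. □

Taking $\theta=\Lambda$ in Equation (4) gives Equations (3) and (2). This completes the proof of Theorem 1.

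## 3. Further properties of the bounds

The value $\Lambda$ has no bearing on the validity of the bounds, but it is the best choice in the weaker one, as Zheng showed. For completeness, we verify this directly.

**Proposition 4.** *Under the assumptions of Theorem 1, $\Lambda$ minimizes the last expression in Equation (4) over all real $\theta$, and $B_F(t)\le B_I(t)\le B_O(t)$.*

*Proof.* Put $p=t/(nM)$ and $v=\sigma^2/M^2$. The expression in question is $e^{ng(\theta)}$, where

$$g(\theta)=-p\theta+\log\left[1+v(e^\theta-1-\theta)\right],\qquad g'(\theta)=\frac{pv\,(Be^\theta+\theta-A)}{1+v(e^\theta-1-\theta)} .$$

The denominator is positive and the numerator is increasing. The numerator vanishes at $\Lambda$, because $(A-\Lambda)e^{A-\Lambda}=Be^A$. Thus $\Lambda$ minimizes $g$. Since $\log(1+x)\le x$,

$$g(\Lambda)\le g\big(\log(1+p/v)\big)\le-v\,h(p/v),$$

which says that $B_I(t)\le B_O(t)$. The inequality $B_F(t)\le B_I(t)$ is part of Equation (4). □

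Lemma 2 is the only step of Section 2 that goes beyond Bennett's argument. The next result shows that Equation (3) contains this lemma as a limiting case. Every proof of Equation (3) therefore establishes the lemma as well.

**Proposition 5.** *Fix $n\ge1$ and $\kappa>0$. Suppose that Equation (3), with the factor $2$ in its denominator replaced by $\kappa$, holds whenever the assumptions of Theorem 1 are satisfied with $|X_i|<M$. Then any positive numbers $x_1,\dots,x_n$, with mean $\bar x$, maximum $b$ and $s^2=\frac1n\sum_i(x_i-\bar x)^2$, satisfy*

$$\prod_{i=1}^nx_i\le\left(\bar x-\frac{s^2}{\kappa b}\right)^n. \tag{7}$$

*For $n=2$ this forces $\kappa\ge2$.*

*Proof.* Take $M=1$, and choose $\epsilon$ and $r$ with $0<\epsilon b<r<1$. Let the $X_i$ be independent, with $X_i=r$ with probability $\epsilon x_i/(r^2+\epsilon x_i)$ and $X_i=-\epsilon x_i/r$ otherwise. Then $|X_i|<1$, $\mathrm E(X_i)=0$ and $\sigma_i^2=\epsilon x_i$. For $t=nr$,

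$$P(S\ge t)=\prod_{i=1}^n\frac{\epsilon x_i}{r^2+\epsilon x_i}. \tag{8}$$

Let $r\uparrow1$. Then $B\to0$, and hence $\Lambda\to L=1/(\epsilon\bar x)$. With $c=e^L-1-L$, the assumed bound, divided by $\epsilon^n$, becomes

$$\prod_{i=1}^n\frac{x_i}{1+\epsilon x_i}\le(ce^{-L})^n\left[\frac1{c\epsilon}+\bar x-\frac{s^2}{\kappa\,(b+1/(c\epsilon))}\right]^n .$$

Now let $\epsilon\downarrow0$. We have $ce^{-L}\to1$ and $c\epsilon\to\infty$, which gives Equation (7).

For $n=2$ and $(x_1,x_2)=(1-\delta,1+\delta)$, Equation (7) reads $1-\delta^2\le1-2\delta^2/\kappa+O(\delta^3)$ as $\delta\downarrow0$. Hence $\kappa\ge2$. □

## 4. Comparisons

The table lists the steps of the original proof of Theorem 1 and what becomes of each in Section 2.

| Step | Zheng (2018) | Section 2 |
|---|---|---|
| Moment generating function bound and Markov's inequality | used | used, unchanged |
| Ordinary arithmetic-geometric mean inequality | quoted | not needed |
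| Deriving and rearranging the stationarity equation | used | not needed |
| Solving that equation with $W$ | separate lemma | not needed |
| Positivity of $\Lambda$ | from monotonicity of $W$ | not needed |
| Cartwright–Field inequality | quoted | proved by one derivative |

Zheng and Jebara both note that any positive parameter gives a valid bound. Both then use properties of $W$ to check the sign of their parameter (Zheng 2018, Lemma 2; Jebara 2018, Theorem B.1). The case $\theta\le0$ of Equation (5) removes this step, which is the last place where $W$ could enter the proof.

The shortest earlier route to Lemma 2 that we know is that of Mercer (2003). He derives estimates for the logarithm from the Hermite–Hadamard inequality, one for $x\le1$ and one for $x\ge1$, and applies them to the ratios $a_i/G$. This yields more than Lemma 2. Our proof keeps his centering, but needs neither the Hermite–Hadamard inequality nor the two separate estimates. The intermediate inequality in our proof, with $(a_i-G)^2$ in place of $(a_i-\bar a)^2$, is that of Alzer (1997). We claim no priority for it or for Lemma 2. Our descriptions of the papers of Alzer and Mercer are from memory, and no proof here depends on them.

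Equation (2) can also be reached through Theorem 3 of Hoeffding (1963). His bound equals $\inf_{\theta>0}e^{-\theta t/M}(\mathrm Ee^{\theta Y})^n$, where $Y$ is centered and takes the values $1$ and $-\sigma^2/M^2$. Applying Equation (6) to $MY$ shows that this is at most $B_I(t)$. This route is longer, since Hoeffding's theorem requires an extremal property of two-point laws and a further concavity lemma.

That route also cannot give Equation (3). Any valid bound that depends on the variances only through $\sigma^2$ must be at least the probability in Equation (8) with every $x_i$ replaced by $\bar x$. In the limit taken in Proposition 5, this probability divided by $\epsilon^n$ tends to $\bar x^n$. In the same limit, $B_F(t)/\epsilon^n$ tends to $(\bar x-s^2/(2b))^n$, which is smaller when $s>0$.

## 5. Conclusion and future work

Both of Zheng's bounds follow from Bennett's estimate of the moment generating function and the factorization $f'(x)=(x-G)(1/x-1/b)$. They hold for every real parameter, and the Lambert function serves only to name the best parameter for the weaker bound.

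For a positive parameter, boundedness was used only in Equation (6). The argument therefore also gives a counterpart of Equation (3) under Bernstein's condition, which Zheng proposed as a next step. Suppose that the $X_i$ are independent and centered, have finite moments of all orders, and satisfy $\mathrm E(X_i^k)\le\frac12k!\,\epsilon^{k-2}\sigma_i^2$ for some $\epsilon>0$ and all $k\ge2$. Let $0<\lambda<1/\epsilon$. The even moments show that $\mathrm E(e^{\lambda|X_i|})\le2\,\mathrm E(\cosh\lambda X_i)<\infty$, so the exponential series may be integrated term by term. This gives $\mathrm E(e^{\lambda X_i})\le1+c\sigma_i^2$, where now $c=\lambda^2/(2(1-\lambda\epsilon))$. By Markov's inequality and Lemma 2,

$$P(S\ge t)\le e^{-\lambda t}\left[1+c\sigma^2-\frac{c^2V}{2(1+c\sigma_M^2)}\right]^n\qquad(t\ge0).$$

In neither setting have we determined the parameter that minimizes the bound containing $V$. We leave this for future work.
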